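# The Kernel of QKV-Norm: Optimal Heads Send Frequent Tokens to Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

QKV-Norm, the attention normalization of HybridNorm, projects a token from the model dimension $d$ to the head dimension and then divides by the length of the result. It is therefore singular whenever a token lies in the kernel of the projection. This event has high codimension, so one might expect training to avoid it. We show that good solutions cannot. For a head that stores random associations with Zipf frequencies, we determine the limiting accuracy and pre-normalization length of almost every token at the global optimum of the nonconvex loss. Every optimal head sends at least $(1/4-o(1))d$ frequent tokens exactly to zero, and we find the sharp constant. Within a constant factor of the optimal loss there is no nonsingular critical point, and gradient flow that reaches this level hits the singularity in finite time. With the usual stabilizer $\varepsilon$ and a fixed weight norm, asymptotically at least a quarter of the Hessian eigenvalues at the optimum grow like $\varepsilon^{-2/3}$.

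## 1 Introduction

The placement of normalization has a large effect on how transformers train. Pre-Norm and Post-Norm act on the whole hidden state. QK-Norm [1] and QKV-Norm [2, 3] act inside each head, after a projection $W\in\mathbb R^{d\times k}$ to the head dimension $k$. Zhuo et al. [4] combine QKV-Norm with a Post-Norm feed-forward layer to obtain HybridNorm, and report gains on models with up to 7B parameters.

Their Theorem 2 bounds the weight gradients of QKV-Norm in terms of the smallest singular value of $W$. Its proof uses $|W^\top x|\ge\sigma_{\min}(W)|x|$. For $k<d$ this inequality fails, because $W^\top$ has a kernel, and the derivative of the normalized vector is unbounded near that kernel. The failure looks harmless. Putting one token in the kernel imposes $k$ equations on $W$, and $k=64$ in their 1.2B model. This suggests a question: **does minimizing the loss keep the tokens away from the kernel?**

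We answer it for a head used as an associative memory, a standard model of transformer weights [5, 6]. When the vocabulary is larger than $d$ and follows Zipf's law, the answer is no. Related work is discussed in Appendix A. Our contributions are as follows:

- We solve the nonconvex problem asymptotically. Tokens above an explicit frequency threshold are recalled almost perfectly, and their pre-normalization lengths vanish.
- We resolve these lengths at scale $k^{-1/2}$. Their law is a rectified Gaussian, so half of them are exactly zero.
- We deduce finite-time blow-up of gradient flow near the optimal loss, and an $\varepsilon^{-2/3}$ law for the sharpness of the stabilized layer.

## 2 Preliminaries

**QKV-Norm.** A head computes
$$\mathrm{softmax}\left(\frac{\mathrm{Norm}(XW_Q)\,\mathrm{Norm}(XW_K)^\top}{\sqrt k}\right)\mathrm{Norm}(XW_V),$$
where $\mathrm{Norm}(z)=\sqrt k\,z/|z|$ acts on rows. As in the analysis of [4], the gains equal one. Normalizing the input first, as the first block of HybridNorm$^*$ does, leaves this map unchanged.

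**Associative Memory.** There are $n$ tokens with deterministic frequencies $p_a>0$. Token $a$ has an embedding $x_a\sim\mathcal N(0,I_d)$ and a target $u_a$ uniform on the unit sphere of $\mathbb R^k$. These vectors are independent. From now on, $X$ and $U$ denote the matrices with rows $x_a$ and $u_a$. For $W\neq0$ put
$$z_a=W^\top x_a,\qquad r_a=|z_a|,\qquad c_a=\langle z_a,u_a\rangle/r_a .$$
If $W=W_V$ and the head attends to token $a$, its squared error against $\sqrt k\,u_a$ is $2k(1-c_a)$. If $W=W_K$, then $\sqrt k\,c_a$ is the logit of token $a$ for a query with direction $u_a$, and likewise for $W_Q$. We minimize $\sum_ap_a(1-c_a)$.

## 3 Annihilated Tokens

**The Frequency Threshold.** For $n>d$, define $\lambda$ by $\sum_a\min(1,p_a/\lambda)^2=d$, and set
$$q_a=p_a/\lambda,\qquad c_a^*=\min(1,q_a),\qquad r_a^*=\sqrt{1-c_a^{*2}} .$$

**The Loss on the Singular Set.** We say that $W$ *annihilates* token $a$ if $z_a=0$, and that $W$ is *regular* if it annihilates no token. We set $c_a=1$ for annihilated tokens and define
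$$L(W)=\sum_aq_a(1-c_a).$$

This convention only adds limit points. Almost surely any $d$ embeddings are linearly independent. Hence $W\neq0$ annihilates fewer than $d$ tokens, and their $z_a$ can be perturbed independently. Moving each of them to $tu_a$, with $t\downarrow0$, gives regular matrices whose losses tend to $L(W)$. Since $L$ is lower semicontinuous and scale invariant, it attains its minimum. Its unit-norm minimizers are exactly the limit points of unit-norm minimizing sequences of regular matrices.

**Stationary Points.** We call $W$ *stationary* if some $\Lambda\in\mathbb R^{n\times k}$ satisfies
$$X^\top\Lambda=0,\qquad \Lambda_a=\frac{q_a}{r_a}\Big(u_a-c_a\frac{z_a}{r_a}\Big)\quad\text{whenever }z_a\ne0. \tag{1}$$
The remaining rows of $\Lambda$ are then unique. For regular $W$, condition (1) says that $\nabla L=-X^\top\Lambda$ vanishes. Put $\mu_a=\langle\Lambda_a,u_a\rangle$ for annihilated tokens and $\mu_a=0$ for the others.

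Every local minimizer is stationary, with all $\mu_a\ge0$. Indeed, (1) is the Lagrange condition on the subspace where the annihilated tokens stay at zero. Moreover, $\mu_a$ is the derivative of $L$ when $z_a$ moves to $tu_a$ and the other annihilated tokens stay at zero.

**Remark 1.** The closest work is that of Li, Zhou and Xu [7], in which weight decay shrinks a whole scale-invariant weight matrix and thereby raises the curvature. The singularity studied here needs no weight decay and occurs at any fixed weight norm.

## 4 Theoretical Analysis

In this section $p_a\propto1/a$, $n/d\to\rho\in(1,\infty)$ and $(\log d)^2\le k\le d$. Let
$$m=n-\sqrt{n(n-d)},\qquad\text{so that } d/2<m<d .$$
"With high probability" (w.h.p.) refers to $d\to\infty$.

### 4.1 Structure of Optimal Heads

**Theorem 1** (Zipf case of Theorem 3). *There is $\delta=\delta(\rho)>0$ such that the following hold w.h.p.*

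*(a) Every minimizer of $L$, suitably rescaled, satisfies for all but $o(d)$ tokens*
$$c_a=\min(1,m/a)+o(1),\qquad r_a=\sqrt{(1-m^2/a^2)_+}+o(1).$$

*(b) Every minimizer annihilates $m/2+o(d)$ tokens, and all but $o(d)$ of these have $\mu_a>0$.*

*(c) Every stationary $W$ with $L(W)\le(1+\delta)\min L$ annihilates at least $d/5$ tokens with $\mu_a>0$.*

The intuition is as follows. A frequent token forces $z_a$ to point almost along $u_a$, but is indifferent to its length. The other tokens therefore choose that length. Their preferred value has a random sign. A length cannot be negative, so half of the time it is zero. The proof must establish this picture simultaneously for all nearly optimal stationary points of a nonconvex loss.

### 4.2 Consequences for Training

Implementations add a constant under the square root, which gives the loss
$$L_\varepsilon(W)=\sum_aq_a\Big(1-\frac{\langle z_a,u_a\rangle}{\sqrt{r_a^2+\varepsilon}}\Big).$$

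**Theorem 2.** *Fix data for which the conclusions of Theorem 1 hold.*

*(a) Suppose that a regular solution of $\dot W=-\nabla L(W)$ reaches loss at most $(1+\delta)\min L$. Then it converges in finite time to a matrix of the same Frobenius norm that annihilates a token. The Jacobian of that token's normalized output with respect to $W$ diverges.*

*(b) Let $W_\varepsilon$ minimize $L_\varepsilon$ subject to $\|W\|_F=1$. Along any sequence $\varepsilon\to0$ for which $W_\varepsilon$ converges, the limit minimizes $L$, and its multipliers satisfy*
$$\varepsilon^{2/3}\,\nabla^2L_\varepsilon(W_\varepsilon)\longrightarrow\sum_aq_a^{1/3}\mu_a^{2/3}\;x_ax_a^\top\otimes(I_k-u_au_a^\top).$$
*This limit has rank $(k-1)(m/2+o(d))$.*

Thus every gradient flow trajectory either stays a constant factor above the optimal loss or hits the singular set in finite time. With the stabilizer, gradient descent on the sphere is linearly stable at the optimum only for step sizes $O(\varepsilon^{2/3})$. Under Pre-Norm, by comparison, the squared error of the same value head is a convex quadratic in $W_V$.

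## 5 Conclusion

QKV-Norm hides the length of each projected token from the loss. An optimal head uses this freedom to help its rare tokens, until half of its frequent tokens have no length left. A stability guarantee for QKV-Norm therefore cannot discard the kernel as a set of measure zero.

## References

[1] A. Henry, P. R. Dachapally, S. Pawar, Y. Chen. Query-key normalization for transformers. Findings of EMNLP, 2020.

[2] S. Menary, S. Kaski, A. Freitas. Transformer normalisation layers and the independence of semantic subspaces. Preprint, 2024.

[3] O. Rybakov et al. Methods of improving LLM training stability. Preprint, 2024.

[4] Z. Zhuo et al. HybridNorm: Towards stable and efficient transformer training via hybrid normalization. arXiv:2503.04598.

[5] A. Bietti et al. Birth of a transformer: A memory viewpoint. NeurIPS, 2023.

[6] V. Cabannes, E. Dohmatob, A. Bietti. Scaling laws for associative memories. ICLR, 2024.

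[7] X. Li, Z. Zhou, Z.-Q. J. Xu. Weight-norm criticality: A mechanism for loss spikes induced by the normalization and weight decay. arXiv:2607.21005.

[8] E. Lobacheva et al. On the periodic behavior of neural network training with batch normalization and weight decay. NeurIPS, 2021.

[9] H. Gu, M. Tyrrell, T. Sahai, M. A. Katsoulakis. Certifying residual architectures from their primitives. arXiv:2607.14576.

[10] Z. Liang. The geometry of semantic space. arXiv:2607.17146.

[11] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory. arXiv:2605.05189.

[12] A. Giorlandino, S. Goldt, A. Maillard. Factual recall in linear associative memories. arXiv:2605.10795.

[13] A. Scherlis et al. Polysemanticity and capacity in neural networks. arXiv:2210.01892.

[14] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.

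[15] N. El Karoui et al. On robust regression with high-dimensional predictors. PNAS, 2013.

[16] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: Phase transitions in convex programs with random data. Information and Inference, 2014.

[17] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[18] R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. Electron. Commun. Probab., 2015.

[19] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

## Appendix A Related Work

**Instabilities of Normalization.** The interaction of scale invariance with weight decay is studied in [7, 8]. Gu et al. [9] bound the sensitivity of normalized attention for $\varepsilon>0$, and Liang [10] examines the worst-case $\varepsilon^{-1/2}$ growth of the RMSNorm Jacobian. Our results concern whether the loss itself selects the singular set, and for which tokens.

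**Associative Memories.** Random embeddings with Zipf frequencies are the model of Cabannes et al. [6]. Sharp capacity results for memories with linear outputs appear in [11, 12]. Such memories have no singular set. Scherlis et al. [13] allocate a budget of $d$ dimensions among features, with at most one dimension each. Our profile $c_a^{*2}$ is an allocation of this kind.

**Techniques.** Rescaling rows to prescribe leverage scores is familiar from Forster [14]. Our leave-one-out computation is the standard one, as in [15]. The fraction one half parallels the projection of a Gaussian vector onto an orthant [16].

## Appendix B Theoretical Landscape Analysis

We now allow general frequencies. Fix $\kappa\in(0,1/2]$ and assume
$$n\ge(1+\kappa)d,\qquad \min_aq_a\ge\kappa,\qquad(\log d)^2\le k\le d .$$
Then $n\le d/\kappa^2$, and $L^*=\sum_aq_a(1-c_a^*)$ lies between $\kappa^2d/2$ and $n$.

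Constants $C$ depend only on $\kappa$. We write $\|M\|$ for the operator norm, $M_J$ for the rows of $M$ indexed by $J$, and $M_{JJ}$ for the principal submatrix. The letter $S$ always denotes a diagonal matrix with entries in $[-1,1]$.

Let $P$ be the orthogonal projection onto the column space of $X$, and put
$$A^*=\mathrm{diag}(r_a^{*2}),\qquad T^*=\mathrm{diag}(r_a^*c_a^*).$$
For a positive diagonal matrix $D$, let $\Pi_D$ be the orthogonal projection onto the column space of $DX$, and let $\ell_a=D_a^2/(1+D_a^2)$.

A family of $n\times n$ matrices has *complexity* $H\ge1$ if its members have norm at most $C$ and, for each $0<\zeta\le1/2$, it has an operator-norm $\zeta$-net of size at most $\zeta^{-CHn}$. Bounded diagonal matrices have complexity 1. Complexity is preserved by transposes and by a bounded number of sums and products.

We use the following facts.

- Say that a random vector has concentration constant $\sigma$ if every 1-Lipschitz function of it deviates from its mean by $t$ with probability at most $2e^{-t^2/\sigma^2}$. Standard Gaussians, the matrix $U$, and Haar matrices in $SO(n)$ have constants $C$, $C/\sqrt k$ and $C/\sqrt n$ for the Euclidean metric [17].
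- If such a vector $v$ is centered, then with probability at least $1-2e^{-t}$ we have $|v^\top Mv-\mathbb Ev^\top Mv|\le C\sigma^2(\|M\|_F\sqrt t+\|M\|t)$ [18]. In particular, with the same probability,
$$|\langle M,UU^\top-I\rangle|\le C\big(\|M\|_F\sqrt{t/k}+\|M\|\,t/k\big). \tag{2}$$
- For $i\ge j$, the singular values of an $i\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt i$ with probability at least $1-2e^{-t^2/2}$ [19].

### B.1 Theorem 3

**Lemma 1.** *Let a family of complexity $H$ be independent of $U$. W.h.p., all its members $M$ satisfy*
$$|\langle M,UU^\top-I\rangle|\le Cn\Big(\sqrt{\frac{sH}{k}}+\frac{H\log k}{k}\Big),\qquad s=\frac{\|M\|_F}{\sqrt n}.$$

**Lemma 2.** *W.h.p. the following hold.*

*(a) The family of all $\Pi_D$ has complexity $\log n$.*

*(b) $\sum_a|(\Pi_D)_{aa}-\ell_a|=o(n)$, uniformly over all $D$ with $\sum_a\ell_a=d$.*

*(c) The inverse $R^*=(P-A^*)^{-1}$ exists, $\|R^*\|\le C$, and for every nonempty $J$,*
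$$\|R^*_{JJ}\|\le C\sqrt{\tfrac{|J|}{n}\log\tfrac{en}{|J|}}+o(1).$$

We fix the scale of $W$ by
$$\sum_a\frac{c_a^{*2}}{c_a^{*2}+r_a^2}=d. \tag{3}$$
Fewer than $d$ tokens are annihilated, so exactly one positive multiple of $W$ satisfies (3). This multiple depends continuously on $W$.

**Theorem 3.** *W.h.p. $\min L=(1+o(1))L^*$. Moreover, for the tokens with $q_a>1$ there are i.i.d. variables $\xi_a$, determined by the data and distributed as $\sqrt k$ times a coordinate of $u_a$, with the following property. For every $\eta>0$ there is $\delta>0$ such that w.h.p. these statements hold for all $W$ that satisfy (3) and $L(W)\le(1+\delta)L^*$.*

*(a) All but $\eta d$ tokens satisfy $|c_a-c_a^*|+|r_a-r_a^*|\le\eta$.*

*(b) If $W$ is stationary, then all but $\eta d$ of the tokens with $q_a\ge1+\eta$ and $\xi_a<0$ are annihilated and have $\mu_a>0$.*

*(c) If $W$ is a local minimizer, then all but $\eta d$ of the tokens with $q_a\ge1+\eta$ and $\xi_a>0$ satisfy $r_a>0$ and*
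$$\Big|\sqrt k\,r_a-\frac{\xi_a}{1-1/q_a}\Big|\le\eta .$$

### B.2 Proof of Lemma 1

For $j\ge1$, let $\pi_jM$ be a nearest point to $M$ in a $2^{-j}$-net of the family. Apply (2), with $t=CjHn$, to all net points of level $j$ and to all differences between points of levels $j+1$ and $j$. By a union bound, these estimates hold for all $j$ w.h.p.

Put $s'=\max(s,1/k)$, and let $i\ge1$ be least with $2^{-i}\le s'$. Write
$$M=\pi_iM+\sum_{j\ge i}(\pi_{j+1}M-\pi_jM).$$
The first term has Frobenius norm at most $2s'\sqrt n$ and operator norm at most $C$. For the $j$th difference, these norms are at most $2^{1-j}\sqrt n$ and $2^{1-j}$. Summing the estimates gives $Cn(s'\sqrt{iH/k}+iH/k)$.

We have $i\le C\log k$. If $s\ge1/k$, then $s\sqrt i\le C\sqrt s$. If $s<1/k$, the second term dominates the first. ∎

### B.3 Proof of Lemma 2

**Leaving out one token.** Let $D$ be deterministic, with entries bounded below by a positive constant and with $\sum_a\ell_a=d$. Put $K=(X^\top D^2X)^{-1}$. Let $K_a$ be the same inverse with token $a$ omitted, and let $\chi_a=x_a^\top K_ax_a$.

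W.h.p. $\|K_a\|=O(1/d)$ for all $a$. The matrix $K_a-K$ has rank one and lies between $0$ and $K_a$. Since $x_a$ is independent of $K_a$, the quadratic form bound gives $\max_a|\chi_a-\mathrm{tr}K|=o(1)$ w.h.p. By the Sherman–Morrison formula,
$$(\Pi_D)_{aa}=\frac{D_a^2\chi_a}{1+D_a^2\chi_a}.$$
These numbers sum to $d=\sum_a\ell_a$, so $\min_a\chi_a\le1\le\max_a\chi_a$. Hence w.h.p.
$$\max_a|\chi_a-1|=o(1). \tag{4}$$

**Part (a).** Write $D_a=e^{t_a}$ and $\Pi=\Pi_D$. The derivative of $\Pi$ in the direction $S$ is $(I-\Pi)S\Pi+\Pi S(I-\Pi)$. Thus $t\mapsto\Pi$ is 2-Lipschitz from $\ell^\infty$ to the operator norm. It remains to restrict the range of $t$.

Each maximal minor $|\det X_F|$, $|F|=d$, is distributed as a product of independent chi variables with $1,\dots,d$ degrees of freedom. Its moments of orders $2$ and $-1/2$ are at most $d!$ and $C^d$. By Markov's inequality and a union bound, w.h.p. all these minors lie in $[e^{-n^{3/2}},e^{n^{3/2}}]$.

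Adding a constant to $t$ does not change $\Pi$. We may therefore assume that $t\ge0$ on a set $F_0$ of size $d$ and $t\le0$ elsewhere. Up to a common factor, the maximal minors of $DX$ are
$$\det X_F\cdot\exp\Big(-\sum_{a\in F\triangle F_0}|t_a|\Big).$$
Clip the $t_a$ at $\pm\Gamma$, where $\Gamma=n^2+\log(1/\zeta)$. This moves the vector of minors by at most $2^ne^{n^{3/2}-\Gamma}$, while its length is at least $e^{-n^{3/2}}$. It therefore turns by an angle less than $\zeta/4$. The cosine of that angle is the product of the cosines of the principal angles between the two column spaces. So $\Pi$ moves by at most $\zeta/4$. A grid in $[-\Gamma,\Gamma]^n$ now gives a $\zeta$-net of size $(C\Gamma/\zeta)^n\le\zeta^{-Cn\log n}$.

**Part (b).** Fix $\beta\in(0,1/2)$, and first suppose that all $\ell_a\in[\beta,1-\beta]$. Rescaling $D$ to make $\sum_a\ell_a=d$ preserves $\Pi$ and moves all $\ell_a$ in the same direction. So (4) gives, uniformly over deterministic $D$ of this kind,
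$$\mathbb E\sum_a|\Pi_{aa}-\ell_a|\le\Big|\sum_a\ell_a-d\Big|+o(n).$$
Represent the column space of $X$ as a Haar rotation of a fixed subspace. Since $D$ has condition number $O_\beta(1)$, the quantity $\mathrm{tr}(S\Pi)$ is an $O_\beta(\sqrt n)$-Lipschitz function of the rotation. It deviates from its mean by $n^{3/4}$ with probability $\exp(-\Omega_\beta(n^{3/2}))$. Take a union bound over the $2^n$ sign matrices $S$ and a $1/n$-grid for $t$. W.h.p. the displayed inequality then holds without the expectation, for all such $D$.

Now take any $D$ with $\sum_a\ell_a=d$, and clip its $\ell_a$ to $[\beta,1-\beta]$. The clipped weights give a projection $\Pi'$ with $\sum_a|\Pi'_{aa}-\ell_a|\le2\beta n+o(n)$. We restore the weights in two stages, using $\mathrm{tr}\,\Pi=d$ and $\partial\Pi_{aa}/\partial t_b=-2\Pi_{ab}^2\le0$ for $a\ne b$.

First raise the weights on $F=\{a:\ell_a>1-\beta\}$, obtaining $\Pi''$. All diagonal entries outside $F$ decrease, and those in $F$ stay at most one. Hence the diagonal changes in $\ell^1$ by at most $3\sum_{a\in F}(1-\Pi'_{aa})\le C\beta n+o(n)$. Then lower the weights on $\{a:\ell_a<\beta\}$. In the same way, the change is at most $3\sum_{\ell_a<\beta}\Pi''_{aa}\le C\beta n+o(n)$. Letting $\beta\to0$ slowly proves (b).

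**Part (c).** For $g\in\mathbb R^n$, put $v=(P-A^*)g$. The vectors $Pg=v+A^*g$ and $y=Pg-g=v-(I-A^*)g$ are orthogonal. This gives
$$|T^*g|^2=|v|^2+\langle v,(2A^*-I)g\rangle. \tag{5}$$

Let $F=\{a:r_a^{*2}<\kappa^3/2\}$. From $d=\sum_ac_a^{*2}\ge|F|(1-\kappa^3/2)+(n-|F|)\kappa^2$ we obtain $|F|\le(1-\kappa^3/2)d$. So w.h.p. the singular values of $X_F$ are at least $\sqrt d/C$, and $\|X\|\le C\sqrt d$. Since $X^\top y=0$, it follows that $|y_F|\le C|y_{F^c}|$. Therefore
$$|g|\le C(|v|+|g_{F^c}|)\le C(|v|+|T^*g|).$$
Together with (5), this gives $|g|^2\le C(|v|^2+|v||g|)$. Thus $R^*$ exists and $\|R^*\|\le C$.

Next we estimate its diagonal. Put $A=(1-1/n)A^*+n^{-1}(1-d/n)I$. Its entries $\alpha_a$ lie in $(0,1-\kappa^2]$, and $R=(P-A)^{-1}$ is within $o(1)$ of $R^*$. The weights $D_a^2=(1-\alpha_a)/\alpha_a$ satisfy the hypotheses of (4).

Take $g=Re_a$, and write $Pg=Xw$ and $y=Pg-g$. For $b\ne a$ we have $y_b=-D_b^2x_b^\top w$. So $X^\top y=0$ gives $w=y_aK_ax_a$. Hence $(Pg)_a=\chi_ay_a$ and $g_a=(\chi_a-1)y_a$. The equation $(Pg)_a-\alpha_ag_a=1$ now yields
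$$R_{aa}=\frac{\chi_a-1}{\alpha_a+(1-\alpha_a)\chi_a}=o(1),$$
uniformly in $a$.

Finally, choose a bounded Lipschitz function $\phi$ with $\phi(x)=1/x$ for $|x|\ge1/C$. Then $\tilde R=\phi(P-A^*)$ equals $R^*$ w.h.p. Its law is invariant under conjugation by diagonal sign matrices. Thus $\mathbb E\tilde R$ is diagonal, and its norm is $o(1)$.

A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm. For a unit vector $v$, the form $v^\top\tilde Rv$ therefore deviates from its mean by $t$ with probability at most $2e^{-nt^2/C}$. For each $j$, take a union bound over $1/4$-nets of the unit spheres of all $j$-dimensional coordinate subspaces. These have at most $(9en/j)^j$ points in total, which proves (c). ∎

### B.4 Proof of Theorem 3

We work on a single event of probability $1-o(1)$ that does not depend on $W$ or $\delta$. On it we require Lemma 2, Lemma 1 for the finitely many families used below, estimate (6), and the law of large numbers in Step 5. The rest of the argument is deterministic.

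If no $\delta$ worked, there would be a sequence of counterexamples on this event with $d\to\infty$ and $L(W)\le L^*+o(n)$. It therefore suffices to prove the conclusions along any such sequence.

**Step 1: A reference head.** Let $G^*=R^*T^*U$, with rows $g_a^*$. By (5) with $v=e_a$ and Lemma 2(c), every row of $R^*T^*$ has squared length
$$1+(2r_a^{*2}-1)R^*_{aa}=1+o(1).$$
The diagonal entries of $R^*T^*$ are $o(1)$. Applying (2) to rank-one matrices, with $t=2\log n=o(k)$, shows that w.h.p.
$$|g_a^*|=1+o(1),\qquad\langle g_a^*,u_a\rangle=o(1)\qquad\text{uniformly in }a. \tag{6}$$

Define $W^*$ by $XW^*=PG^*=A^*G^*+T^*U$. It sends token $a$ to $r_a^*(r_a^*g_a^*+c_a^*u_a)$. Tokens with $q_a\ge1$ are annihilated and contribute no loss. The others have cosine $c_a^*+o(1)$. Hence $L(W^*)=L^*+o(n)$.

**Step 2: All nearly optimal heads.** Let $W$ be regular and satisfy (3). Put $D_a=c_a^*/r_a$, $\Pi=\Pi_D$ and $Y=DXW$. Then $\sum_a\ell_a=d$, $\Pi Y=Y$ and $\|Y\|_F^2=d$.

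Whenever $q_a\ne c_a^*$, we have $q_a>c_a^*=1\ge c_a$. Therefore
$$L(W)-L^*\ge\sum_ac_a^*(c_a^*-c_a)=d-\langle Y,U\rangle=\tfrac12\|Y-\Pi U\|_F^2+\tfrac12\big(d-\|\Pi U\|_F^2\big). \tag{7}$$
Apply Lemma 1 to the families $\Pi S\Pi$ and $S\Pi$, with $H=\log n$. Since $H\log k=o(k)$, we get
$$\sum_a\big||(\Pi U)_a|^2-\Pi_{aa}\big|+\sum_a\big|\langle(\Pi U)_a,u_a\rangle-\Pi_{aa}\big|=o(n). \tag{8}$$
In particular, the last term of (7) is $o(n)$. With Step 1, this proves $\min L=L^*+o(n)$.

The rows of $Y$ satisfy $|Y_a|^2=c_a^{*2}$ and $\langle Y_a,u_a\rangle=c_a^*c_a$. Compare both with $\Pi_{aa}$, using (7), (8) and the Cauchy–Schwarz inequality. By Lemma 2(b) and $c_a^*\ge\kappa$,
$$\sum_a\Big(|c_a-c_a^*|+\Big|\frac{1}{c_a^{*2}+r_a^2}-1\Big|\Big)\le C\sqrt{n\,(L(W)-L^*)_+}+o(n).$$
This extends to singular $W$ by the approximation in Section 3. Along our sequence there is thus a set $J$ of $o(n)$ tokens outside which, uniformly,
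$$c_a=c_a^*+o(1),\qquad r_a=r_a^*+o(1). \tag{9}$$
This proves (a).

**Step 3: Stationarity as a linear system.** Let $W$ be stationary, and put $G=XW-\Lambda$, with rows $g_a$. Then $XW=PG$. Also $|z_a|\le|g_a|$, because $\Lambda_a\perp z_a$. Let
$$B=\{a\in J:|g_a-g_a^*|>1/10\}.$$
We write $z_a=\alpha_ag_a+\tau_au_a+E_a$, distinguishing three cases.

- If $a\notin J$, then (1) gives this identity with $E_a=0$ and
$$\alpha_a=\frac{r_a^2}{r_a^2+q_ac_a},\qquad\tau_a=\frac{q_ar_a}{r_a^2+q_ac_a}.$$
The formula also holds if $z_a=0$. By (9), these coefficients are uniformly within $o(1)$ of $A^*_{aa}$ and $T^*_{aa}$. For $q_a>1$ this follows from $\alpha_a\le r_a^2/c_a$ and $\tau_a\le r_a/c_a$.
- If $a\in J\setminus B$, then $0.8\le|g_a|\le1.2$ and $|\langle g_a,u_a\rangle|\le0.2$. By (1), either $z_a=0$ or $g_a\in\mathrm{span}(z_a,u_a)$. In both cases $z_a\in\mathrm{span}(g_a,u_a)$. So we can take $E_a=0$ and $|\alpha_a|,|\tau_a|\le C$.
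- If $a\in B$, take $\alpha_a=A^*_{aa}$ and $\tau_a=T^*_{aa}$. Then $|E_a|\le2|g_a|+1\le C|g_a-g_a^*|$.

With $A=\mathrm{diag}(\alpha_a)$ and $T=\mathrm{diag}(\tau_a)$, we have
$$(P-A)G=TU+E.$$

Let $J'$ consist of $J$ and any one token. Both $\Delta=A-A^*$ and $T-T^*$ are bounded on $J$ and $o(1)$ elsewhere. By Lemma 2(c),
$$\|(R^*\Delta)_{J'}\|+\|(R^*(T-T^*))_{J'}\|=o(1).$$
Splitting the left factor $\Delta$ over $J$ and its complement gives $\|\Delta R^*\Delta\|=o(1)$. Hence $(R^*\Delta)^2$ has norm $o(1)$, and $I-R^*\Delta$ has an inverse of norm at most $C$. So $R=(P-A)^{-1}$ exists, $\|R\|\le C$, and $R-R^*=R^*\Delta R$. Putting $N=RT-R^*T^*$, we obtain
$$G-G^*=NU+RE,\qquad\|R_{J'J'}\|=o(1),\qquad\|N_{J'}\|=o(1). \tag{10}$$
The added token was arbitrary, so $\max_a|R_{aa}|=o(1)$ and $\|N\|_F=o(\sqrt n)$.

Although $R$ depends on $U$, it belongs to the family of inverses $(P-A)^{-1}$ of norm at most $C$, with $A$ diagonal and $\|A\|\le C$. This family depends only on $X$. It has complexity 1, because inversion is Lipschitz there. Lemma 1 therefore applies, with $H=1$, to all the matrices below.

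**Step 4: The exceptional tokens.** Let $\mathbf 1_B$ be the diagonal indicator matrix of $B$. For $M=N$ or $M=RS$, Lemma 1 applied to $M^\top\mathbf 1_BM$ gives
$$\|(MU)_B\|_F^2\le\|M_B\|_F^2+Cn\Big(\frac{(|B|/n)^{1/4}}{\sqrt k}+\frac{\log k}{k}\Big). \tag{11}$$

Put $\theta=\|(G-G^*)_B\|_F/\sqrt n$. Then $|B|\le100\,\theta^2n$ and $\|E\|_F\le C\theta\sqrt n$. The matrix $E$ is supported on $B$. By (10), $\|(RE)_B\|_F\le o(1)\theta\sqrt n$ and $\|N_B\|_F^2\le o(1)|B|$. Hence (11) gives
$$\theta^2\le o(1)\,\theta^2+C\Big(\sqrt{\theta/k}+\frac{\log k}{k}\Big),$$
and so $\theta\le Ck^{-1/3}$. Using (11) again, we find for every $S$ that
$$|\langle RE,SU\rangle|\le\|E\|_F\,\|(RSU)_B\|_F\le Cnk^{-2/3}=o(n/\sqrt k). \tag{12}$$

Lemma 1 applied to $N^\top N$ gives $\|NU\|_F=o(\sqrt n)$, so $\|G-G^*\|_F=o(\sqrt n)$. Applied to $SN$, it gives $|\langle SN,UU^\top-I\rangle|=o(n/\sqrt k)$. Combining this with (10) and (12), and maximizing over $S$, we get
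$$\sum_a\big|\langle g_a-g_a^*,u_a\rangle-N_{aa}\big|=o(n/\sqrt k). \tag{13}$$

**Step 5: The signs.** For $q_a>1$ we have $T^*_{aa}=0$. Thus $G^*$ is independent of the targets of all these tokens, and the variables
$$\xi_a=\sqrt k\,\big\langle g_a^*/|g_a^*|,\,u_a\big\rangle$$
are i.i.d. with the stated law. (Where $g_a^*/|g_a^*|$ is undefined, use a fixed unit vector.) This law is symmetric and tends to $\mathcal N(0,1)$. For a small constant $\zeta>0$, w.h.p. at most $\eta d/2$ tokens have $|\xi_a|\notin[\zeta,1/\zeta]$. Discard them.

By Step 4, after discarding $o(n)$ further tokens we may assume that $a\notin J$, that $|g_a|=1+o(1)$, and that the $a$th term of (13) is $o(k^{-1/2})$.

Take a remaining token with $q_a\ge1+\eta$. Then $r_a=o(1)$, $|\Lambda_a|^2=|g_a|^2-r_a^2=1+o(1)$, and $N_{aa}=R_{aa}\tau_a=o(1)\,r_a$. If $z_a\ne0$, then (1) gives
$$\langle\Lambda_a,u_a\rangle=r_a|\Lambda_a|^2/q_a, \tag{14}$$
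so $\langle g_a,u_a\rangle=(1-1/q_a+o(1))\,r_a$. If $z_a=0$, then $\langle g_a,u_a\rangle=-\mu_a$. In both cases,
$$\sqrt k\,\Big[\big(1-1/q_a+o(1)\big)r_a-\mu_a\Big]=\xi_a+o(1).$$

The coefficient of $r_a$ is positive and bounded away from zero. If $\xi_a<0$, we must have $\mu_a>0$, so the token is annihilated. This proves (b). If $\xi_a>0$ and $W$ is a local minimizer, then $\mu_a\ge0$ forces $r_a>0$. Hence $\mu_a=0$, and (c) follows. ∎

### B.5 Proof of Theorem 1

Write $q_a=m'/a$. The equation for $\lambda$ becomes $2m'-m'^2/n=d+O(1)$, so $m'=m+O(1)$. The assumptions of Appendix B therefore hold for some $\kappa=\kappa(\rho)$. Part (a) follows from Theorem 3(a).

For small $\eta$, only $O(\eta d)$ tokens have $|q_a-1|<\eta$. Tokens with $q_a\le1-\eta$ have $r_a^*\ge\sqrt\eta>\eta$, so at most $\eta d$ of them are annihilated. There are $m/(1+\eta)+O(1)$ tokens with $q_a\ge1+\eta$, and a fraction $1/2+o(1)$ of them have $\xi_a<0$. Part (b) follows from Theorem 3(b) and (c) as $\eta\to0$. Since $m/2>d/4$, part (c) follows from Theorem 3(b) with a small fixed $\eta$. ∎

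### B.6 Proof of Theorem 2

Both parts use the following observation. Suppose that $W_j\to W\ne0$ and $X^\top\Lambda^j\to0$. Suppose also that, for each token not annihilated by $W$, the row $\Lambda_a^j$ converges to the expression in (1). The annihilated embeddings are linearly independent, so the remaining rows converge as well. Thus $W$ is stationary, with $\Lambda=\lim_j\Lambda^j$.

**Part (a).** By scale invariance, the flow preserves $\|W\|_F$. We claim that $\|\nabla L\|_F$ is bounded away from zero on the regular matrices of this norm with $L\le(1+\delta)\min L$.

Otherwise, the observation and lower semicontinuity give a stationary limit $W$ in the same sublevel set. For each token annihilated by $W$, passing to the limit in (14) gives $\mu_a=0$. This contradicts Theorem 1(c).

Since $\dot L=-\|\nabla L\|_F^2$ and $L\ge0$, the solution stays regular only for a finite time. Also $\int\|\dot W\|_F^2\,dt<\infty$, so the path has finite length and converges. Its limit is singular, since otherwise the solution could be continued. For a token annihilated in the limit,
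$$\Big\|\frac{\partial\,\mathrm{Norm}(z_a)}{\partial W}\Big\|_F=\frac{\sqrt{k(k-1)}\,|x_a|}{r_a}\to\infty .$$

**Part (b).** Comparison with regular matrices gives $\limsup L_\varepsilon(W_\varepsilon)\le\min L$. All terms of $L_\varepsilon$ are nonnegative. Hence the limit $W$ minimizes $L$, and the terms of the tokens that it annihilates tend to zero.

At $W_\varepsilon$, put $s_a=\sqrt{r_a^2+\varepsilon}$ and $v_a=z_a/s_a$. For the tokens annihilated by $W$ we then have $v_a\to u_a$. Consequently $\varepsilon/s_a^2=1-|v_a|^2\to0$ for all tokens.

The gradient of $L_\varepsilon$ is $-X^\top\Lambda^\varepsilon$, where
$$\Lambda_a^\varepsilon=\frac{q_a}{s_a}\big(u_a-\langle u_a,v_a\rangle v_a\big),\qquad\langle\Lambda_a^\varepsilon,v_a\rangle=\frac{q_a\varepsilon}{s_a^3}\langle u_a,v_a\rangle .$$
The Lagrange condition reads $X^\top\Lambda^\varepsilon=\nu W_\varepsilon$, with $\nu=\sum_as_a\langle\Lambda_a^\varepsilon,v_a\rangle\to0$. By the observation, $\Lambda^\varepsilon\to\Lambda$. It follows that $q_a\varepsilon/s_a^3\to\mu_a$ for every token.

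The Hessian of the $a$th term with respect to $z_a$ is
$$\frac{q_a}{s_a^2}\Big(u_av_a^\top+v_au_a^\top+\langle u_a,v_a\rangle(I-3v_av_a^\top)\Big).$$
After multiplication by $\varepsilon^{2/3}$, it tends to $q_a^{1/3}\mu_a^{2/3}(I-u_au_a^\top)$. The chain rule gives the stated limit. By linear independence, its rank is $(k-1)\,\#\{a:\mu_a>0\}$, which Theorem 1(b) evaluates. Its range is orthogonal to $W$ and $\nu\to0$, so the Hessian on the sphere has the same limit. ∎

## Appendix C Limitations

The results concern one projection, with fixed attention, fixed gains and fixed random embeddings. They are asymptotic, and the gap $\delta$ is not made explicit. Theorem 2(b) takes $\varepsilon\to0$ with the data fixed. We do not decide whether gradient flow from a random initialization hits the singular set or stays above the gap. We have run no experiments, and nothing here contradicts the empirical gains reported for HybridNorm.
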